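# The Sharp Recovery Threshold for Compressive Toeplitz Matrices with Applications to System Identification

Claude

*Autonomous unpublished manuscript*

**Abstract—** We determine how many consecutive output samples $\ell_1$ minimization needs to identify a sparse impulse response driven by Gaussian white noise. For every fixed signal of length $n$ with $s\le n^{1-\gamma}$ nonzero entries, where $\gamma>0$ is arbitrary, recovery succeeds with high probability from $(2+\epsilon)s\log(n/s)$ samples and fails with high probability from $(2-\epsilon)s\log(n/s)$ samples. This is the Donoho–Tanner threshold of an unstructured Gaussian matrix. It holds for all supports and sign patterns, although the concentration of a Toeplitz matrix depends strongly on both.

The main step shows that any fixed $s$ columns of the matrix are well conditioned once the number of rows is an arbitrarily small constant multiple of $s\log n$. We also give a bound for noisy measurements and extend the threshold to nearly linear sparsity for random or well-spread supports.

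## I. INTRODUCTION

Many dynamical systems, multipath channels among them, have long impulse responses with few nonzero taps. Compressive Sensing (CS) suggests that such a system can be identified from a short data record. Given $y=Xa\in\mathbb R^d$, where $a\in\mathbb R^n$ has $s$ nonzero entries, one solves

$$\min_{z\in\mathbb R^n}\|z\|_1\quad\text{subject to}\quad Xz=y.\tag{1}$$

When $X$ has independent Gaussian entries, the behavior of (1) is known precisely. For $s=o(n)$, a fixed signal passes from failure to recovery at $d=(2+o(1))s\log(n/s)$ [1], [2]. An identification experiment, however, measures $a$ by convolution. In this paper we show that convolution has the same threshold.

### A. Compressive Toeplitz Matrices

Let $x_1,\dots,x_N$, with $N=n+d-1$, be independent standard Gaussian inputs. Recording $d$ consecutive outputs gives $y=Xa$ with

$$X_{ij}=x_{n+i-j},\qquad 1\le i\le d,\quad 1\le j\le n.\tag{2}$$

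Let $P(a)$ be the covariance matrix of $y$ and put $\rho(a)=\|P(a)\|/\|a\|_2^2$. Sanandaji, Vincent and Wakin [3], [4] proved that $\|Xa\|_2^2$ concentrates with an exponent proportional to $d/\rho(a)$. The factor $\rho(a)$ lies between $1$ and $s$, and it is close to $s$ for a block of equal taps when $d\gg s$. They asked whether this dependence on the signal could be used to sharpen recovery guarantees, particularly for random signs.

### B. Related Results

The recovery bound in [3] is $d=O(s^2\log(n/s))$. Krahmer, Mendelson and Rauhut [5] later established the Restricted Isometry Property (RIP) with $O(s\log^2s\log^2n)$ rows. For a fixed signal, Rauhut [6] obtained a bound linear in $s$ up to logarithms, assuming random signs. The closest result to ours is by James and Rauhut [7], who recover an arbitrary fixed signal from $O(s\log n)$ samples of a Rademacher or Steinhaus convolution. These are sufficient conditions and do not locate a transition. Section IV discusses further work.

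### C. Main Result

Signals are deterministic and may depend arbitrarily on $n$. "With high probability" (w.h.p.) means with probability tending to one as $n\to\infty$. Logarithms are natural.

**Theorem 1:** Fix $\gamma,\epsilon\in(0,1)$. Let $X$ be given by (2), and let $a\in\mathbb R^n$ have exactly $s$ nonzero entries, where $1\le s\le n^{1-\gamma}$.

1. If $d\ge(2+\epsilon)s\log(n/s)$, then w.h.p. $a$ is the unique solution of (1).
2. If $d\le(2-\epsilon)s\log(n/s)$, then w.h.p. $a$ is not a solution of (1).

Thus $\rho(a)$ has no first-order effect on the number of samples, and random signs are unnecessary.

For $s=n^{1-\gamma}$ the threshold is $2\gamma s\log n$. Matrix concentration inequalities make the columns on an arbitrary support nearly orthonormal only when $d$ is a large multiple of $s\log s$, so they do not apply for small $\gamma$. The next result takes their place.

**Theorem 2:** For every $\gamma>0$ there are $c,C>0$ with the following property. If $S\subset\{1,\dots,n\}$ has size $s\geq1$ and $\gamma s\log n\le d\le n$, then the column submatrix $X_S$ satisfies

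$$\mathbf P\left\{cI\preceq d^{-1}X_S^TX_S\preceq CI\right\}\ge1-C/n.$$

### D. Organization

Section II proves Theorem 1 assuming Theorem 2, which is proved in Section III. Section IV treats noise and nearly linear sparsity, and Section V concludes.

## II. PROOF OF MAIN RESULT

Let $S$ be the support of $a$ and $\sigma=\operatorname{sign}(a)$. Write

$$K=d/s,\qquad L=\log(n/s),\qquad \Phi=X/\sqrt d,\qquad H=\Phi^T\Phi-I,\qquad G=\Phi_S^T\Phi_S.$$

The columns of $\Phi$ are $\phi_j$, and $R_T$ is the coordinate projection onto $T$. Unmarked norms are Euclidean or spectral. Constants $c,C$ may depend on $\gamma$ and $\epsilon$. Two sets of columns are independent if their index sets are at distance at least $d$.

Put $e(\theta)=\exp(2\pi\sqrt{-1}\,\theta)$, $w_\theta=d^{-1/2}(e(i\theta))_{i\le d}$ and $\hat z(\theta)=\sum_jz_je(-j\theta)$. Parseval's identity gives

$$\mathbf E|u^*\Phi z|^2=\int_0^1|w_\theta^*u|^2|\hat z(\theta)|^2\,d\theta.\tag{3}$$

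The integral also equals the average over the grid $\Omega=\{0,1/N,\dots,(N-1)/N\}$. We will use Gaussian hypercontractivity [8]: a polynomial $f$ of degree at most $D$ satisfies $\|f\|_{L^q}\le q^{D/2}\|f\|_{L^2}$ for $q\ge2$.

We begin with a moment estimate. Call an array $M$ a *lag form* if

$$M_{jj'}=\sum_k\omega_k^{jj'}\left(x_kx_{k+j-j'}-\mathbf 1_{\{j=j'\}}\right)$$

with deterministic weights satisfying $0\le\omega_k^{jj'}\le1/d$ and $\sum_k\omega_k^{jj'}\le1$. The matrix $H$ is an example.

**Lemma 1:** Let $K\ge1$ and let $M$ be a lag form. Consider a tree with $m$ oriented edges whose root has a fixed label $j_0$. For each labeling $(j_v)$ of the other vertices by elements of $S$, the number $\mathbf E\prod_{\text{edges }(v,v')}M_{j_vj_{v'}}$ is nonnegative. The sum of these numbers is at most

$$\mu_m:=\left[C\left(\sqrt{m/K}+m/K\right)\right]^m.$$

If one specified non-root vertex must have its label in $T\subset S$, and $j_0\notin T$, the sum is at most $\mu_m|T|/s$.

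*Proof:* See Appendix A. ∎

For a symmetric lag form on $S\times S$, taking the tree to be a path bounds the row sums of $\mathbf EM^m$. Hence

$$\|\mathbf EM^m\|\le\mu_m,\qquad \big(\mathbf E\|M\|^q\big)^{1/q}\le C(1+q/K)\quad\text{for }q\ge\max(1,\log s).\tag{4}$$

The second inequality follows from $\mathbf E\operatorname{tr}M^m\le s\mu_m$ with an even $m\in[q,q+2]$. Taking two paths with a common root gives, for all $j$ and all $T\subset S$,

$$\mathbf E\big((HR_T)^m\sigma\big)_j^2\le C_mK^{-m}.\tag{5}$$

We next construct an approximate dual certificate. Neumann series certificates go back to [9] and inexact certificates to [10]. The constant $2$ will come from omitting the part of the support near the column being tested, which makes the test conditionally Gaussian.

**Lemma 2:** Suppose $L\ge(\log n)^\gamma$ and $d=\lceil(2+\epsilon)sL\rceil$. There is $\delta=\delta(\epsilon)>0$ such that w.h.p. some $u\in\mathbb R^d$ satisfies $\|u\|^2\le2s$ and

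$$\Phi^Tu=\zeta+r,\qquad \zeta_S=\sigma_S,\qquad\|\zeta_{S^c}\|_\infty\le1-\delta,\qquad\|r\|\le\frac{\sqrt s}{\log^5n}.$$

*Proof:* Choose $\delta\in(0,1/4)$ with $(1-2\delta)^2(2+\epsilon)\ge2(1+\delta)^2$, and put $\ell=\lceil11/\gamma\rceil$. For $T\subset S$ define

$$u_T=\Phi R_T\sum_{m=0}^{\ell-1}(-HR_T)^m\sigma,$$

and take $u=u_S$. Telescoping gives

$$R_S\Phi^Tu=\sigma-R_S(-HR_S)^\ell\sigma,\qquad g_j(T):=\phi_j^Tu_T=-\sum_{m=1}^{\ell}\big((-HR_T)^m\sigma\big)_j\quad(j\notin S).$$

By (5), the error on $S$ has expected squared norm at most $CsK^{-\ell}\le Cs/\log^{11}n$.

The difference $\|u_T\|^2-|T|$ is a fixed linear combination of the terms $\sigma^TR_T(HR_T)^m\sigma$ with $1\le m<2\ell$. By (5), its $L^2$ norm is at most $CsK^{-1/2}$. Hypercontractivity then gives, for every fixed $q$,

$$\mathbf P\{\|u_T\|^2>(1+\delta)s\}\le C_qK^{-q}.\tag{6}$$

Define $\zeta_j$ for $j\notin S$ by clipping $g_j(S)$ to $[-1+\delta,1-\delta]$. It remains to show that, in probability,

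$$\sum_{j\notin S}\big(|g_j(S)|-1+\delta\big)_+^2=o(s/\log^{10}n).\tag{7}$$

Let $J=\lceil(\log n)^{4\ell}\rceil$. Call $j\notin S$ *crowded* if more than $s/J$ elements of $S$ lie at distance less than $d$ from $j$. There are at most $2dJ$ crowded indices. By (5) and hypercontractivity, their expected contribution to (7) is at most $C_qdJK^{-q}$. This is small enough for a large fixed $q$.

For the remaining indices, delete every $(\lfloor s/J\rfloor+1)$-th element of $S$ from $\{1,\dots,n\}$. This leaves at most $J+1$ intervals, each containing at most $s/J$ elements of $S$. In each interval, let $I$ be the set of uncrowded indices outside $S$. Let $T(I)$ consist of the elements of $S$ at distance at least $d$ from $I$. Any other element of $S$ lies between $\min I$ and $\max I$, or at distance less than $d$ from one of them. Thus $|S\setminus T(I)|\le3s/J$.

For $j\in I$, the difference $g_j(S)-g_j(T(I))$ is a sum over paths that visit $S\setminus T(I)$. By the last part of Lemma 1, its $L^2$ norm is at most $CJ^{-1/2}$. Hypercontractivity with $q=\lceil\log n\rceil$ yields

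$$\mathbf E\max_I\max_{j\in I}|g_j(S)-g_j(T(I))|\le C(\log n)^{\ell}J^{-1/2}\to0.$$

So w.h.p. all these differences are at most $\delta$. By (6) and a union bound, w.h.p. also $\|u_{T(I)}\|^2\le(1+\delta)s$ for all $I$.

Finally, $\phi_j$ is independent of $u_{T(I)}$ for $j\in I$. Given $u_{T(I)}$, the variable $g_j(T(I))$ is therefore $\mathcal N(0,\|u_{T(I)}\|^2/d)$, and

$$\mathbf E\Big[\big(|g_j(T(I))|-1+2\delta\big)_+^2\,\mathbf 1_{\{\|u_{T(I)}\|^2\le(1+\delta)s\}}\Big]\le\exp\left(-\frac{(1-2\delta)^2K}{2(1+\delta)}\right)\le e^{-(1+\delta)L}.$$

The sum over $j$ is at most $se^{-\delta L}=o(s/\log^{10}n)$, which proves (7). ∎

To absorb the error $r$, we need uniform estimates only at a sparsity level well below $s$.

**Lemma 3:** Suppose $d\le n$ and $1\le K\le4\log n$.

(a) If $s_0=\lfloor d/\log^7n\rfloor\ge1$ and $\mathcal D$ is the set of $s_0$-sparse vectors of norm at most one, then

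$$\mathbf E\sup_{z\in\mathcal D}|z^THz|\to0,\qquad\mathbf E\sup_{z\in\mathcal D}\|R_SHz\|\le CK^{-1/2}.$$

(b) If $U$ is a fixed set of at least $d\log^5n$ columns, then w.h.p. $X_UX_U^T\succeq\frac12|U|I$.

*Proof:* See Appendix B. ∎

Lemma 4 gives the recovery half of the threshold, and Lemma 5 gives the failure half.

**Lemma 4:** In the setting of Lemma 2, suppose that $G\succeq cI$ w.h.p. Then w.h.p. every $v$ with $\|a+v\|_1\le\|a\|_1$ satisfies

$$\|v\|\le C\log^4n\,\|\Phi v\|.$$

*Proof:* We first show that w.h.p., for all $v$,

$$\|v\|\le C\left(\|\Phi v\|+\frac{\log^4n}{\sqrt s}\|v_{S^c}\|_1\right).\tag{8}$$

If $d<\log^7n$, this follows from $G\succeq cI$ and the triangle inequality, since $\max_j\|\phi_j\|\le1+C\sqrt{(\log n)/d}$ w.h.p.

Otherwise, split $S^c$ into sets $T_1,T_2,\dots$ of size $s_0$, the last possibly smaller, in decreasing order of $|v_j|$. Then $\sum_{i\ge2}\|v_{T_i}\|\le\|v_{S^c}\|_1/\sqrt{s_0}$. Since $K\to\infty$, Lemma 3(a) shows that w.h.p., uniformly in these sets, $\|\Phi_{T_i}\|\le2$ and the Gram matrix on $S\cup T_1$ is within $o(1)$ of $\operatorname{diag}(G,I)$. Hence $\|v_{S\cup T_1}\|\le C(\|\Phi v\|+\|v_{S^c}\|_1/\sqrt{s_0})$, and (8) follows.

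Now $\|a+v\|_1\le\|a\|_1$ implies $\sigma^Tv+\|v_{S^c}\|_1\le0$. With the certificate of Lemma 2,

$$\delta\|v_{S^c}\|_1\le-\zeta^Tv=r^Tv-u^T\Phi v\le\frac{\sqrt s}{\log^5n}\|v\|+\sqrt{2s}\,\|\Phi v\|.$$

Substitute this in (8) and absorb the term $C\|v\|/\log n$. ∎

**Lemma 5:** If $L\ge(\log n)^\gamma$ and $d\le(2-\epsilon)sL$, then w.h.p. $a$ is not a solution of (1).

*Proof:* Deleting rows preserves failure, so assume $d=\lfloor(2-\epsilon)sL\rfloor$. We will represent $X\sigma$ using columns outside $S$ at an $\ell_1$ cost below $s$.

Let $J=\lceil\log^3n\rceil$, and choose an interval $I$ of length $\lfloor n/J\rfloor$ with $|S\cap I|\le s/J$. Inside $I$ place $N_0=\lfloor n/(4Jd)\rfloor$ blocks of length $d$, separated from each other and from the ends of $I$ by gaps of length at least $d$. Let $T_b$ be the $b$-th block with $S$ removed, and let $T=\bigcup_bT_b$. For large $n$, $|T|\ge N_0d/2$.

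The vector $y_0=XR_{S\setminus I}\sigma$ and the matrices $X_{T_b}$ are mutually independent. Almost surely $y_0\ne0$, and (5) gives $\|y_0\|^2\le(1+o(1))sd$ w.h.p. Condition on $y_0$. For $j\in T$, the variable $\xi_j=X_j^Ty_0/\|y_0\|$ is standard Gaussian. Set

$$\tau^2=(2-\epsilon/2)L,\qquad p=\mathbf P\{\xi_j>\tau\},\qquad\lambda=\mathbf E\,\xi_j\mathbf 1_{\{\xi_j>\tau\}}\ge\tau p.$$

Since $JK=e^{o(L)}$, we have $N_0p\ge e^{\epsilon L/5}$ for large $n$. Define $z$, supported on $T$, by

$$z_j=\frac{\|y_0\|}{\lambda|T|}\mathbf 1_{\{\xi_j>\tau\}}.$$

Then $\mathbf EXz=y_0$. The number of nonzero entries of $z$ has mean $p|T|$. By independence of the blocks, its variance is at most $dp|T|$. Therefore w.h.p.

$$\|z\|_1\le(1+o(1))\|y_0\|/\tau\le(1-c)s.$$

Apply (4) to $T_b$ in place of $S$ with $q=\lceil\log n\rceil$. As $p\ge1/n$, Hölder's inequality gives $\mathbf E\|X_{T_b}\|^2\mathbf 1_{\{\xi_j>\tau\}}\le Cpd\log n$. Using independence of the blocks again,

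$$\mathbf E\|Xz-y_0\|^2\le\frac{\|y_0\|^2}{\lambda^2|T|^2}\sum_b\sum_{j\in T_b}\mathbf E\|X_{T_b}\|^2\mathbf 1_{\{\xi_j>\tau\}}\le\frac{C\|y_0\|^2\log n}{N_0p}.$$

Unconditionally, $\mathbf E\|X\sigma-y_0\|^2\le sd/J$. So $y_1=X\sigma-Xz$ has norm at most $\sqrt{sd}/\log n$ w.h.p.

By Lemma 3(b) with $U=S^c$, w.h.p. the minimum-norm solution of $Xz'=y_1$ supported on $U$ satisfies

$$\|z'\|_1\le\sqrt{|U|}\,\|z'\|\le\sqrt2\,\|y_1\|=o(s).$$

Thus $v=z+z'-\sigma$ lies in $\ker X$ and $\|z+z'\|_1<s$. For small $h>0$,

$$\|a+hv\|_1=\|a\|_1-hs+h\|z+z'\|_1<\|a\|_1.\qquad∎$$

*Proof of Theorem 1:* Here $L\ge\gamma\log n\ge(\log n)^\gamma$ for large $n$. Part 2 is Lemma 5. For part 1, keep only the first $\lceil(2+\epsilon)sL\rceil$ rows, since adding rows preserves unique recovery. Theorem 2 supplies the hypothesis of Lemma 4, which we apply to $v\in\ker X$. ∎

## III. SINGULAR VALUE BOUNDS FOR ARBITRARY SUPPORTS

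In this section $K\ge\gamma\log n$ and $d\le n$. We first show that eigenvectors of $G$ with small eigenvalues are spread out in frequency. We then show that a small independent perturbation of the input removes most of these eigenvalues. The perturbation changes the law of $G$ only by a scale factor, so the argument can be repeated until none remain.

Write $Y=\Phi_S=\sum_kx_kA_k$ and $f_\theta=s^{-1/2}(e(j\theta))_{j\in S}$. Then

$$A_k=\frac{\sqrt s}{N}\sum_{\theta\in\Omega}e((n-k)\theta)\,w_\theta f_\theta^*,\qquad \frac sN\sum_{\theta\in\Omega}f_\theta f_\theta^*=s\int_0^1f_\theta f_\theta^*\,d\theta=I.\tag{9}$$

Define the positive maps

$$\mathcal C(M)=\sum_kA_k^TMA_k,\qquad\mathcal R(M)=\sum_kA_kMA_k^T.$$

They satisfy $\mathcal C(I)=I$ and $\mathcal R(I)=I/K$. Also $\mathcal R(a_Sa_S^T)=P(a)/d$, so $d\|\mathcal R(\cdot)\|$ extends the quantity $\rho$ of [3] from unit vectors to matrices.

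Divide $[0,1)$ into $d$ equal intervals $I_b$, and let $\Psi_b=d\int_{I_b}f_\theta f_\theta^*\,d\theta$, which has trace one. For $M\succeq0$,

$$\|\mathcal R(M)\|\le\frac{14}{K}\max_b\operatorname{tr}(\Psi_bM).\tag{10}$$

To see this, take a unit vector $u$ and put $h(\theta)=|w_\theta^*u|^2$. By (3), $u^*\mathcal R(M)u=s\int h(\theta)f_\theta^*Mf_\theta\,d\theta$. As in Gallagher's proof of the large sieve, $\sum_b\sup_{I_b}h\le d\int h+\int|h'|\le1+4\pi$. This gives (10).

**Lemma 6:** There is $B=B(\gamma)\ge1$ with the following property. Fix $t\in(0,1]$ and let $Q=(G+tI)^{-1}$. For $n\ge n_0(\gamma,t)$, with probability at least $1-3n^{-2}$,

$$\|Y\|\le B,\qquad\|\mathcal C(YY^T)\|\le B/K,\qquad\|\mathcal R(Q)\|\le B/K.\tag{11}$$

It is essential that $B$ does not depend on $t$.

*Proof:* We have

$$K\,\mathcal C(YY^T)_{jj'}=\frac1{sd}\sum_{l\in S}\ \sum_{i-j=i'-j'}x_{n+i-l}\,x_{n+i'-l}.$$

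There are at most $sd$ terms, with equality when $j=j'$, and each value of $n+i'-l$ occurs at most $s$ times. So $K\mathcal C(YY^T)-I$ is a lag form, as is $G-I$. The first two bounds follow from (4) with $q=K+2\log n$ and Markov's inequality. The same estimate shows that $\kappa=\|\mathcal C(YY^T)\|$ has $L^q$ norm at most $C/K$.

For the third bound, let $p=\lfloor K/168\rfloor$. Fix $\theta$ and write

$$f=f_\theta,\qquad v=Qf,\qquad u=Yv,\qquad F=f^*Qf,\qquad m_b=v^*\Psi_bv,\qquad q_b=\operatorname{tr}(\Psi_bQ).$$

Note that $\|u\|^2\le F\le1/t$. The derivatives with respect to $x_k$ are

$$\partial_kv=-Q(A_k^Tu+Y^TA_kv),\qquad\partial_ku=A_kv+Y\partial_kv,\qquad\partial_kF=-2\operatorname{Re}(u^*A_kv).$$

Since $\|QY^T\|\le t^{-1/2}$, we have $\sum_k\|\partial_kv\|^2\le4t^{-3}$. By $\mathcal C(I)=I$ and Cauchy–Schwarz,

$$\Big|\sum_k(A_kf)^*\partial_ku-F\Big|\le2\kappa^{1/2}t^{-3/2}.$$

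Cauchy–Schwarz and (10) also give

$$\Big|\sum_k\partial_kF\,(A_kf)^*u\Big|\le2\big(u^*\mathcal R(vv^*)u\big)^{1/2}\big(u^*\mathcal R(ff^*)u\big)^{1/2}\le\frac{28}{K}F\max_b\sqrt{m_b}.$$

Now $\sum_kx_k(A_kf)^*u=f^*GQf\le1$. Multiply by $F^p$ and apply Gaussian integration by parts to obtain

$$\mathbf EF^{p+1}\le\mathbf EF^p\big(1+2\kappa^{1/2}t^{-3/2}\big)+\tfrac16\,\mathbf EF^p\max_b\sqrt{m_b}.\tag{12}$$

We claim that

$$F^p\max_b\sqrt{m_b}\le F^p+2F^{p+1}+4^{-p}\sum_bq_b^{p+1}m_b.\tag{13}$$

The first two terms suffice if the largest $m_b$ is at most $\max(1,4F^2)$. Otherwise, $vv^*\preceq FQ$ gives $4F^2<m_b\le Fq_b$. Then $F<q_b/4$, $\sqrt{m_b}\le q_b$ and $m_b>1$, so the third term suffices.

Next integrate over $\theta$. By (9), $\int m_b\,d\theta=\operatorname{tr}(Q\Psi_bQ)/s\le1/(st^2)$. Since $q_b$ is the average of $F$ over $I_b$, we also have $\sum_bq_b^{p+1}\le d\int F^{p+1}d\theta$. The last term of (13) therefore integrates to at most $4^{-p}Kt^{-2}\int F^{p+1}d\theta$, and $4^{-p}Kt^{-2}\le1$ for large $n$.

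Put $W=(\mathbf E\int F^{p+1}d\theta)^{1/(p+1)}$. From (12), (13) and Hölder's inequality,

$$W^{p+1}\le\left(\tfrac76+o(1)\right)W^p+\tfrac12W^{p+1}.$$

Thus $W\le3$ and $\mathbf E\max_bq_b^{p+1}\le d\,3^{p+1}$. With probability at least $1-n^{-2}$,

$$\max_bq_b\le3n^{3/(p+1)}\le3e^{504/\gamma}.$$

Now apply (10). ∎

The perturbation will be controlled by the following bound, which uses the usual splitting of a Gaussian variable into creation and annihilation operators [8]. Let $Z=\sum_kg_kZ_k$, with real matrices $Z_k$ and independent standard Gaussians $g_k$. Let $\|Z\|_{(m)}$ be the supremum of $\|Z\psi\|_{L^2}/\|\psi\|_{L^2}$ over vector-valued polynomials $\psi(g)$ of degree at most $m$.

**Lemma 7:** For every unit vector $z$, $\mathbf E\,z^T(Z^TZ)^mz\le\|Z\|_{(m)}^{2m}$. Moreover, $\|Z\|_{(m)}\le\alpha+2\beta\sqrt m$ provided that, for all vectors $h_k$,

$$\Big\|\sum_kZ_k^TZ_k\Big\|\le\alpha^2,\qquad\Big\|\sum_kZ_kZ_k^T\Big\|\le\beta^2,\qquad\sum_{k,l}\langle Z_kh_l,Z_lh_k\rangle\le\beta^2\sum_k\|h_k\|^2.\tag{14}$$

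*Proof:* By duality, multiplication by $Z^T$ has norm at most $\|Z\|_{(m)}$ on polynomials of degree less than $m$. Applying $m$ alternating factors $Z,Z^T,\dots$ to the constant $z$ proves the first statement.

For the second, the Hermite expansion gives $\sum_k\mathbf E\|\partial_k\psi\|^2\le m\mathbf E\|\psi\|^2$. Write

$$Z\psi=\sum_kZ_k\partial_k\psi+\sum_k(g_k-\partial_k)Z_k\psi.$$

The first sum has $L^2$ norm at most $\beta\sqrt m\,\|\psi\|_{L^2}$. By integration by parts, the squared $L^2$ norm of the second is

$$\sum_k\mathbf E\|Z_k\psi\|^2+\sum_{k,l}\mathbf E\langle Z_k\partial_l\psi,Z_l\partial_k\psi\rangle\le(\alpha^2+m\beta^2)\|\psi\|_{L^2}^2.\qquad∎$$

Let $n_G(t)$ denote the number of eigenvalues of $G$ in $[0,t]$.

**Lemma 8:** There are $c_0,\omega\in(0,1)$, depending only on $\gamma$, such that for each fixed $t\in(0,1]$ and $n\ge n_1(\gamma,t)$,

$$\mathbf E\,n_G(\omega t)\le2^{-\lfloor c_0K\rfloor}\,\mathbf E\,n_G(t)+6/n.$$

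*Proof:* Let $\tilde Y=\sum_kg_kA_k$ be an independent copy of $Y$, and put $\tilde H=\tilde Y^T\tilde Y-I$. Condition on a value of $Y$ satisfying (11). Let $\Pi$ be the spectral projection of $G$ for $[0,t]$. Since $\Pi\preceq2tQ$,

$$\|\mathcal R(\Pi)\|\le2tB/K.\tag{15}$$

We will estimate $Z=Q^{1/2}Y^T\tilde Y\Pi$, noting that $\|Q^{1/2}Y^T\|\le1$. For a constant $\Lambda\ge B$ to be chosen, set

$$\Theta=\{\theta\in\Omega:\|Y^Tw_\theta\|^2>\Lambda/K\}.$$

Split (9) as $A_k=A_k'+A_k''$, where $A_k'$ collects the frequencies in $\Theta$. Both parts are real, because $\Theta$ is symmetric modulo one. Split $Z=Z'+Z''$ accordingly.

*Step 1: frequencies in $\Theta$.* The matrices $A_k$ satisfy the last two conditions of (14) with $\beta^2=1/K$. Indeed $\mathcal R(I)=I/K$, and

$$\sum_{k,l}\langle A_kh_l,A_lh_k\rangle=\frac1d\sum_{i\le d}\sum_{j,j'\in S}h_{n+i-j'}(j)\,h_{n+i-j}(j')\le\frac sd\sum_k\|h_k\|^2.$$

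These conditions pass to $A'_k$, because $A_k'=\sum_lD_{kl}A_l$ for a real orthogonal projection $D$. Furthermore,

$$\sum_kA_k'^TA_k'=\frac sN\sum_{\theta\in\Theta}f_\theta f_\theta^*\preceq\frac K\Lambda\,\mathcal C(YY^T)\preceq\frac B\Lambda I.$$

Lemma 7 gives $\|Z'\|_{(m)}\le\sqrt{B/\Lambda}+2\sqrt{m/K}$.

*Step 2: the other frequencies.* Put $y_\theta=Q^{1/2}Y^Tw_\theta$, so that $\|y_\theta\|^2\le\Lambda/(Kt)$ for $\theta\notin\Theta$. The coefficients of $Z''$ are

$$Z_k=\frac{\sqrt s}N\sum_{\theta\notin\Theta}e((n-k)\theta)\,y_\theta f_\theta^*\Pi.$$

By (9) and (15), $\sum_kZ_k^TZ_k\preceq(\Lambda/(Kt))I$ and $\sum_kZ_kZ_k^T\preceq(2B/K)I$.

For the last condition of (14), let $\hat h_\varphi=N^{-1/2}\sum_ke((k-n)\varphi)h_k$ and $b_{\theta\varphi}=f_\theta^*\Pi\hat h_\varphi$. Then

$$\sum_{k,l}\langle Z_kh_l,Z_lh_k\rangle=\frac sN\sum_{\theta,\varphi\notin\Theta}(y_\theta^*y_\varphi)\,\overline{b_{\theta\varphi}}\,b_{\varphi\theta}\le\sum_{\varphi\notin\Theta}\frac sN\sum_{\theta\in\Omega}|y_\theta^*y_\varphi|\,|b_{\theta\varphi}|^2.\tag{16}$$

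Fix $\varphi\notin\Theta$ and put $u=YQ^{1/2}y_\varphi$, so that $y_\theta^*y_\varphi=w_\theta^*u$. By (3) and (15),

$$\frac sN\sum_{\theta\in\Omega}|y_\theta^*y_\varphi|^2|b_{\theta\varphi}|^2=u^*\mathcal R(\Pi\hat h_\varphi\hat h_\varphi^*\Pi)u\le\frac{\Lambda}{Kt}\cdot\frac{2tB}{K}\,\|\hat h_\varphi\|^2.$$

The factors of $t$ cancel. Also $\frac sN\sum_\theta|b_{\theta\varphi}|^2\le\|\hat h_\varphi\|^2$. By Cauchy–Schwarz and Parseval, (16) is at most $K^{-1}\sqrt{2B\Lambda}\sum_k\|h_k\|^2$. So (14) holds with $\alpha^2=\Lambda/(Kt)$ and $\beta^2=2\Lambda/K$.

Combining the two steps,

$$\|Z\|_{(m)}\le\sqrt{B/\Lambda}+\sqrt{\Lambda/(Kt)}+5\sqrt{\Lambda m/K}.$$

Choose $\Lambda$ large and then $c_0$ small, both depending only on $B$. With $m=\lfloor c_0K\rfloor$, we have for large $n$

$$512B^2\|Z\|_{(m)}^2\le\tfrac12,\qquad16^m\mu_{2m}\le2^{-m}.\tag{17}$$

*Step 3: counting.* Let $\eta=\sqrt t/(4B)$ and $Y_+=Y+\eta\tilde Y$. Let $V$ be the span of the right singular vectors of $Y_+$ with singular values at most $\eta/(4B)$.

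Suppose $\|\tilde Y\|\le B$, and take a unit vector $z\in V$. Then $\|Yz\|\le2B\eta=\sqrt t/2$. Consequently $\|\Pi z\|\ge3/4$, and $z_1=Q^{-1/2}z/\sqrt{2t}$ has norm at most one. In the identity

$$\eta^{-1}\Pi\tilde Y^TY_+z=\Pi z+4\sqrt2\,BZ^Tz_1+\Pi\tilde Hz,$$

the left side has norm at most $1/4$. So the block matrix $[\,4\sqrt2BZ^T,\ \Pi\tilde H\,]$ maps $(z_1,z)$ to a vector of norm at least $1/2$. It therefore has at least $\dim V$ squared singular values that are at least $1/8$. By convexity of the trace of the $m$-th power,

$$\dim V\le\operatorname{tr}\big(256B^2Z^TZ+8\Pi\tilde H^2\Pi\big)^m\le\tfrac12\operatorname{tr}\big(512B^2Z^TZ\big)^m+\tfrac12\operatorname{tr}\big(16\Pi\tilde H^2\Pi\big)^m.$$

Both traces can be computed on the range of $\Pi$, which has dimension $n_G(t)$. Jensen's inequality gives $\operatorname{tr}(\Pi\tilde H^2\Pi)^m\le\operatorname{tr}(\Pi\tilde H^{2m})$. By Lemma 7, (4) and (17), the conditional expectation of the right side is at most $2^{-m}n_G(t)$.

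The probability that (11) or $\|\tilde Y\|\le B$ fails is at most $6n^{-2}$, and always $\dim V\le n$. Hence

$$\mathbf E\dim V\le2^{-m}\mathbf E\,n_G(t)+6/n.$$

Finally, $Y_+$ has the law of $\sqrt{1+\eta^2}\,Y$. Thus $\mathbf E\dim V\ge\mathbf E\,n_G(\omega t)$ with $\omega=1/(512B^4)$. ∎

*Proof of Theorem 2:* Since $K\ge\gamma\log n$, there is an integer $r=r(\gamma)$ with $2^{-r\lfloor c_0K\rfloor}\le n^{-2}$ for large $n$. Apply Lemma 8 at the finitely many values $t=1,\omega,\dots,\omega^{r-1}$. This gives

$$\mathbf P\{\lambda_{\min}(G)\le\omega^r\}\le\mathbf E\,n_G(\omega^r)\le(1+6r)/n.$$

The upper bound on $G$ is part of Lemma 6. Enlarging $C$ covers small $n$. ∎

**Remark 1:** Theorem 2 has no analogue for randomly sampled Fourier matrices. If $S$ is a subgroup of $\mathbb Z_n$, its columns are linearly independent only after the sampled frequencies meet every residue class modulo $s$. This takes about $s\log s$ samples (compare the Dirac comb in [9]). For $s=n^\alpha$ with $\alpha>2/3$, that already exceeds the threshold in Theorem 1.

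## IV. APPLICATION TO SYSTEM IDENTIFICATION

### A. Related Work

Mendelson, Rauhut and Ward [11] obtained uniform recovery from $O(s\log(en/s))$ convolution samples when $s\lesssim\sqrt{n/\log n}$. Their sampling times are random, so the output must be observed over a long period.

Donoho and Tanner [12] observed numerically that many non-Gaussian ensembles share the Gaussian transition. Universality for structured matrices is proved in [13] for regularized least squares, and in [14] for (1) under a condition on the row-space projection. Those results concern proportional dimensions and randomized signals.

Onatski and Kargin [15] showed that the normalized smallest singular value of a Gaussian Toeplitz matrix tends to zero at every fixed aspect ratio. Some growth of $d/s$ is therefore necessary in Theorem 2.

### B. Nearly Linear Sparsity and Measurement Noise

**Theorem 3:** Fix $\gamma,\epsilon\in(0,1)$. Suppose $1\le s\le n\exp(-(\log n)^\gamma)$ and $d=\lceil(2+\epsilon)s\log(n/s)\rceil$. Assume one of the following:

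1. $s\le n^{1-\gamma}$.
2. Every $d$ consecutive indices contain at most $d/\log^4n$ elements of $S$.
3. $S$ is uniformly random, the nonzero values are arbitrary, and $a$ is independent of $X$.

Then w.h.p. the following holds for all $\eta\ge0$ and all $y$ with $\|y-Xa\|\le\eta$. Every minimizer $\hat a$ of $\|z\|_1$ subject to $\|Xz-y\|\le\eta$ satisfies

$$\|\hat a-a\|\le C\,\eta\,d^{-1/2}\log^4n.$$

With at most $(2-\epsilon)s\log(n/s)$ samples, noiseless recovery fails w.h.p.

*Proof:* By Lemmas 4 and 5, it suffices to show that $G\succeq cI$ w.h.p. Case 1 is Theorem 2.

For case 2 we use [16, Theorem 2.1]. Let $W=W_0+\sum_kx_kW_k$ be self-adjoint of order $D$. Let $W_{\rm free}$ be obtained by replacing the $x_k$ with free semicircular variables. Put $\varsigma^2=\|\sum_kW_k^2\|$, and let $\upsilon^2$ be the norm of the covariance matrix of the entries of $W$. With probability at least $1-e^{-h^2}$, every eigenvalue of $W$ lies within $C(\sqrt{\upsilon\varsigma}\log^{3/4}D+\upsilon h)$ of the spectrum of $W_{\rm free}$.

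Apply this with $h=\log n$ to

$$W=\begin{bmatrix}I_s&Y^T\\Y&-I_d\end{bmatrix}.$$

Here $\varsigma=1$. The $A_k$ have disjoint supports, so $\upsilon^2=2\max_k\|A_k\|_F^2\le2/\log^4n$. The distance above is thus $o(1)$.

On the full Fock space with creation operators $l_k$,

$$Y_{\rm free}=\sum_kA_k\otimes l_k+\sum_kA_k\otimes l_k^*.$$

The first sum is an isometry and the second has norm $K^{-1/2}$. Hence $Y_{\rm free}^*Y_{\rm free}\succeq(1-o(1))I$. For $\lambda>-1$, the Schur complement of the lower block of $W_{\rm free}-\lambda$ is $(1-\lambda^2+Y_{\rm free}^*Y_{\rm free})/(1+\lambda)$. So $W_{\rm free}$ has no spectrum in $(-1,\sqrt2-o(1))$. Since $\sqrt{1+\lambda_{\min}(G)}$ is an eigenvalue of $W$, we get $\lambda_{\min}(G)\ge1-o(1)$ w.h.p.

In case 3, Theorem 2 applies if $s\le\sqrt n$. Otherwise, the number of support points in a window is hypergeometric with mean at most $de^{-L}$. It exceeds $d/\log^4n$ with probability at most $2^{-d/\log^4n}$. A union bound over windows reduces this case to case 2. ∎

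**Remark 2:** For $s=\lfloor ne^{-\sqrt{\log n}}\rfloor$ and a random support, the threshold is $2s\sqrt{\log n}$. This is of smaller order than the $s\log n$ bound of [7].

## V. CONCLUSION

For polynomial sparsity, consecutive samples of a system driven by Gaussian white noise have the same first-order $\ell_1$ recovery threshold as independent Gaussian measurements. This holds for every fixed impulse response, including those for which the concentration inequalities of [3] are weakest. Our arguments do not cover arbitrary supports at sparsity $n^{1-o(1)}$, the proportional regime, or non-Gaussian inputs.

## APPENDIX

### A. Proof of Lemma 1

*Proof:* We count solutions of linear constraints, as in the moment method for Toeplitz matrices [17]. Give each edge two legs, one for each Gaussian factor. By Wick's formula for centered products [8], the expectation is a sum over pairings $\pi$ of the $2m$ legs in which no edge is paired with itself. Paired legs must carry the same index, and every term is nonnegative.

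A pairing arranges the edges into $c(\pi)$ cycles. Within a cycle, the index $k$ on one edge determines the indices on all the others. Summing the weights therefore gives at most $d^{-(m-c(\pi))}$. The result is zero unless, in each cycle, a prescribed signed sum of the lags $j_v-j_{v'}$ vanishes.

With the root fixed, the $m$ lags are affine coordinates on the space of real labelings. The constraints involve disjoint sets of lags, so their solutions form an affine space of dimension $m-c(\pi)$. On this space, some $m-c(\pi)$ labels determine the rest. At most $s^{m-c(\pi)}$ labelings contribute, and the total is at most

$$\sum_\pi K^{c(\pi)-m}\le\sum_\pi\lfloor K\rfloor^{c(\pi)-m}=\mathbf E\left(\frac{\chi^2_{\lfloor K\rfloor}}{\lfloor K\rfloor}-1\right)^m\le\mu_m.$$

The equality is Wick's formula again, and the last step is Bernstein's inequality.

Now consider a specified vertex. If its label is constant on the affine space, it equals $j_0$, because the labeling with all lags zero is a solution. In that case no labeling places it in $T$. Otherwise it can be included among the $m-c(\pi)$ determining labels, which replaces one factor $s$ by $|T|$. ∎

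### B. Proof of Lemma 3

*Proof:* For a symmetric set $\mathcal A$ of matrices with Frobenius radius $\Delta$ and a standard Gaussian vector $g$, [5, Theorem 3.1 and Remark 3.4] gives

$$\mathbf E\sup_{V\in\mathcal A}\big|\|Vg\|^2-\|V\|_F^2\big|\le C\Gamma(\Delta+\Gamma).\tag{18}$$

Here $\Gamma$ may be taken to be Dudley's entropy integral of $\mathcal A$ in the spectral norm.

Suppose $\mathcal A=\{V_z\}$, where $z\mapsto V_z$ is linear and $z$ ranges over the $k$-sparse vectors in a unit ball of dimension at most $n$. Suppose also that $\|V_z\|\le\max_{\theta\in\Omega}|h_\theta^*z|$ with $\|h_\theta\|_\infty\le\nu$. As in [18] and [5], Maurey's empirical method and the volume bound show that the logarithm of the covering number at radius $\eta\nu\sqrt k$, for $0<\eta\le1$, is at most

$$C\min\{\eta^{-2}\log^2n,\ k\log(3n/\eta)\}.$$

Integration gives $\Gamma\le C\nu\sqrt k\log^2n$.

For the first part of (a), take $V_zx=\Phi z$. Then $\|V_z\|_F=\|z\|$, and (3) allows $\nu=d^{-1/2}$. So $\Gamma\le C\log^{-3/2}n$, and (18) applies.

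For the second part, let $\tilde\Phi$ be generated by an independent copy $\tilde x$. The vectors $x^\pm=(x\pm\tilde x)/\sqrt2$ are independent standard Gaussian vectors, and $H(x^+)-H(x^-)=\Phi^T\tilde\Phi+\tilde\Phi^T\Phi$. Since $\mathbf EH=0$, Jensen's inequality gives

$$\mathbf E\sup_{z\in\mathcal D}\|R_SHz\|\le2\,\mathbf E\sup_{z\in\mathcal D}\|\tilde\Phi_S^T\Phi z\|.$$

Condition on $\Phi$ and take $V_z\tilde x=\tilde\Phi_S^T\Phi z$. Then $\|V_z\|_F^2=\|\Phi z\|^2/K$, so $\mathbf E\Delta^2\le C/K$ by the first part. By (3), $\|V_z\|\le\max_\theta|w_\theta^*\Phi z|$. We may take $\nu=\max_{\theta,j}|w_\theta^*\phi_j|$, which has $\mathbf E\nu^2\le C(\log n)/d$. Thus $\mathbf E\Gamma^2\le C/\log^2n\le C/K$, and (18) proves the claim.

For (b), take $V_ux=|U|^{-1/2}X_U^Tu$ with $u$ in the unit ball of $\mathbb R^d$. Here $\|V_u\|_F=\|u\|$, $k=d$, and (3) allows $\nu=|U|^{-1/2}$. So $\Gamma\le C\log^{-1/2}n$, and (18) gives $\mathbf E\||U|^{-1}X_UX_U^T-I\|\to0$. ∎
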